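# The Probability of Policy Oscillation in Temporal Difference Methods with Randomly Perturbed Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Small examples show that policy iteration with temporal difference evaluation can cycle. We ask how likely this is in a large problem. We consider discounted problems with $n$ states, two controls, transition probabilities of order $1/n$, a fixed number of features, and independent Gaussian perturbations of the costs. Suppose that the averaged iteration has a globally attracting fixed point, whose Jacobian $-B$ has spectral radius less than 1. We show that the collection of all cycles then has a limit law as $n\to\infty$, and that the number of states involved is bounded in probability. Under a sign condition expressing negative feedback, the probability that some initial policy leads to oscillation tends to $1-\det(I-B)$, and the number of oscillating states has an explicit distribution. Without the sign condition we obtain bounds. With the sign condition, one feature, and a strictly decreasing averaged iteration, a run started away from the fixed point oscillates with limiting probability equal to the magnitude of the slope at that point.**

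## I. Introduction

Approximate policy iteration fits a linear combination of features to the cost of the current policy, and then moves to a policy that is greedy for the fit. The on-policy TD(0), LSTD, and LSPE methods obtain the fit from a projected equation, weighted by the steady-state distribution of the policy. The resulting sequence of policies need not terminate ([BeT96], Section 6.4; see also [Gor96]).

Bertsekas [Ber10] argues that this difficulty has been underestimated. He describes it through the greedy partition of the parameter space, and proves termination when the fit is monotone and independent of the policy. He also shows that termination improves the error bound from $2\alpha\delta/(1-\alpha)^2$ to $2\alpha\delta/(1-\alpha)$, where $\alpha$ is the discount factor and $\delta$ is the evaluation error. In his two-state example the sign of a single cost determines whether the method cycles, and he observes that oscillations are difficult to foresee.

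This raises a quantitative question. *With many states and few features, what is the probability of oscillation, and how many states take part in it?* The answer is not obvious, because a change of control at one state moves the parameter vector by about $1/n$, which is also the width of a typical cell of the greedy partition.

We answer the question in the spirit of smoothed analysis [SpT04]. Transitions, features, and nominal costs are deterministic, and only a perturbation of the costs is random. We assume two controls, transition probabilities of order $1/n$, and a stable averaged iteration with Jacobian $-B$. Our main findings are as follows.

(a) The cycles have a limit law. They involve a number of states that is bounded in probability, and every policy on a cycle satisfies the sharper error bound up to a term of order $1/n$.

(b) Under a negative feedback condition, a cycle exists with limiting probability exactly $1-\det(I-B)$. Thus oscillation can be nearly certain even when the averaged iteration is a strong contraction.

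Earlier work on oscillation includes further examples [YoS20], descriptions of the limit sets of incremental methods [GoT22], and measurements of policy change [SBQ22]. Smoothing the improvement step gives fixed points [FaV00] and, with sufficient smoothing, convergence [PeP03]. Here the improvement step remains exactly greedy, and a smooth map serves only as a tool. We know of no earlier calculation of the probability of oscillation for this method.

There are related questions in game theory. Convergence probabilities for best response dynamics have been studied in games with independent random payoffs [ACS21], [HJM21], and equilibria of large aggregative games have been expanded around a mean field limit [Men16]. Our Lemma 4 is a Poisson form of the ballot theorem [Tak67], whose multitype version by Chaumont and Liu [ChL16] also involves a determinant. We make no claim of novelty for that lemma, or for the device of averaging over the origin, which comes from Palm calculus.

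Section II introduces the model and the basic estimates. Section III establishes the limit law, and Section IV computes probabilities from it.

## II. Approximate Policy Iteration with Perturbed Costs

For an infinite sequence of values of $n$, consider a discounted problem with states $1,\ldots,n$ and controls $u\in\{0,1\}$. It has transition probability vectors $p_i(u)$, nominal costs $\bar g_i(u)$, and an $n\times s$ feature matrix $\Phi$ with rows $\phi_i'$. The dimension $s$ and the discount factor $\alpha\in(0,1)$ are fixed. A prime denotes transposition, $e$ is the vector of ones, and $\rho(\cdot)$ is the spectral radius.

**Assumption 1.** For a constant $K$ and all $n,i,j,u$,
$$K^{-1}\le np_{ij}(u)\le K,\qquad |\bar g_i(u)|\le K,\qquad |\phi_i|\le K,\qquad \Phi'\Phi/n\succeq K^{-1}I.$$

The actual costs are $g_i(u)=\bar g_i(u)+\epsilon_i(u)$, where the $\epsilon_i(u)$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is fixed. They are drawn once, and the method then runs without simulation error. The variables
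$$\eta_i=\epsilon_i(0)-\epsilon_i(1),\qquad \zeta_i=\tfrac12\big(\epsilon_i(0)+\epsilon_i(1)\big)$$
are all independent. We denote the density of $\eta_i$ by $f$.

Put $q_i=p_i(1)-p_i(0)$, $a_i=\alpha\Phi'q_i$, and $\Delta_i(r)=\bar g_i(1)-\bar g_i(0)+a_i'r$. The greedy policy for $\Phi r$ is
$$\mu_i(r)=\mathbf 1\{\eta_i>\Delta_i(r)\}.$$
The greedy partition is therefore cut out by hyperplanes with normals $a_i$, and it does not depend on $\zeta$.

Let $\pi\in[0,1]^n$ be a randomized policy, with transition matrix $P_\pi$, steady-state distribution $\xi_\pi$, and $\Xi_\pi=\mathrm{diag}(\xi_\pi)$. For a cost vector $c$, the projected equation has the solution
$$r(\pi,c)=C_\pi^{-1}\Phi'\Xi_\pi c,\qquad C_\pi=\Phi'\Xi_\pi(I-\alpha P_\pi)\Phi. \tag{1}$$
The components of $n\xi_\pi$ lie in $[K^{-1},K]$, and $P_\pi$ is nonexpansive in the $\xi_\pi$-weighted Euclidean norm. Hence $r'C_\pi r\ge(1-\alpha)|r|^2/K^2$, so $C_\pi^{-1}$ is uniformly bounded.

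For a deterministic policy $\mu$, write $r_\mu=r(\mu,g_\mu)$. The method replaces $\mu$ by $\mu(r_\mu)$. A policy is *recurrent* if the method returns to it, and *terminal* if it is its own successor. A run *oscillates* if it ends in a cycle of length at least 2.

Let $\mathcal O$ be the set of states at which two recurrent policies disagree. Thus $\mathcal O$ is empty exactly when all runs terminate at the same policy. The *pattern* of the method consists of the recurrent policies restricted to $\mathcal O$, together with their successor map, up to a relabeling of $\mathcal O$. There are countably many patterns.

We will need the sensitivity of Eq. (1) to the policy. Let $Z_\pi=(I-P_\pi+ee'/n)^{-1}$. The matrix $Q=P_\pi-ee'/n$ has zero row sums, so $Q^k=QP_\pi^{k-1}$. By Assumption 1 its entries are $O((1-1/K)^k/n)$, and hence $Z_\pi-I$ has entries $O(1/n)$. Also $\xi_\pi'=e'Z_\pi/n$. Marking quantities of a second policy with a tilde, we have the perturbation formulas [Sch68]
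$$\tilde Z-Z=Z(\tilde P-P)\tilde Z,\qquad \tilde\xi'-\xi'=\xi'(\tilde P-P)\tilde Z=\tilde\xi'(\tilde P-P)Z. \tag{2}$$

For $r=r(\pi,c)$, define the residual $d=c+\alpha P_\pi\Phi r-\Phi r$ and the vectors
$$v_i=\sum_j(q_i'Z_\pi)_j\,d_j\,\phi_j.$$
Let $\tilde r=r(\tilde\pi,\tilde c)$. Then $\tilde C(\tilde r-r)=\Phi'\tilde\Xi\,[\,d+\tilde c-c+\alpha(\tilde P-P)\Phi r\,]$. Using $\Phi'\Xi d=0$ and Eq. (2), we obtain
$$\tilde C(\tilde r-r)=\sum_i\tilde\xi_i\Big[(\tilde\pi_i-\pi_i)(v_i+\phi_ia_i'r)+\phi_i(\tilde c_i-c_i)\Big]. \tag{3}$$
For two deterministic policies with their actual costs, the bracket equals
$$(\tilde\pi_i-\pi_i)\big(v_i+\phi_i(\Delta_i(r)-\eta_i)\big). \tag{4}$$
At a state where the two controls are tied, only $v_i$ remains. This term is due entirely to the change in the projection weights.

The *averaged iteration* is the deterministic map
$$F_n(r)=r\big(\bar\pi(r),\bar c(r)\big),\qquad \bar\pi_i(r)=E[\mu_i(r)],\qquad \bar c_i(r)=E\big[g_i(\mu_i(r))\big].$$
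The functions $\bar\pi_i,\bar c_i$ and their first two derivatives are uniformly bounded. By Eq. (2) the same is true of $F_n$. Pointwise convergence of $F_n$ thus implies locally uniform convergence of $F_n$ and its Jacobian.

**Assumption 2.**

(a) $F_n$ converges pointwise to a map $F$, all of whose orbits converge to a fixed point $r^*$. The Jacobian of $F$ at $r^*$, denoted $-B$, satisfies $\rho(B)<1$.

(b) The measures $\Lambda_n$ defined below converge weakly to a measure $\Lambda$.

By part (a), for large $n$ the map $F_n$ has a unique fixed point $r_n$ near $r^*$, and $r_n\to r^*$. Evaluating $\xi,C,v_i$ at $(\bar\pi(r_n),\bar c(r_n))$, we define
$$b_i=n\xi_iC^{-1}v_i,\qquad \Lambda_n=\frac1n\sum_if\big(\Delta_i(r_n)\big)\,\delta_{(a_i,b_i)}.$$
The pairs $(a_i,b_i)$ are uniformly bounded. Both convergence requirements of Assumption 2 therefore hold along subsequences, and its substance is stability.

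Direct differentiation gives $\nabla\bar\pi_i=-f(\Delta_i)a_i$ and $\nabla\bar c_i=-(a_i'r)\nabla\bar\pi_i$. At a fixed point, the terms of Eq. (3) that do not contain $v_i$ consequently cancel. The Jacobian of $F_n$ at $r_n$ is thus $-B_n$, where
$$B_n=\int ba'\,d\Lambda_n\ \longrightarrow\ B=\int ba'\,d\Lambda .$$

We fix a norm $\|\cdot\|$ on $\Re^s$ for which $\|B\|<1$, and let $U=\{r:\|r-r_n\|\le n^{-2/5}\}$. The symbol $\tilde O$ hides powers of $\log n$. An event is *overwhelmingly likely* if its complement has probability $O(n^{-k})$ for every $k$. The Hoeffding, Bernstein, and Efron–Stein inequalities used below can be found in [BLM13].

**Lemma 1.** *Let Assumption 1 hold, and let $\Omega$ be a sufficiently large ball. With overwhelming likelihood, all $r_\mu$ lie in $\Omega$ and*
$$r_{\mu(r)}=F_n(r)+\tilde O(n^{-1/2}),\qquad r\in\Omega. \tag{5}$$
*Let Assumption 2 hold as well. With overwhelming likelihood, $r_\mu=r_n+\tilde O(n^{-1/2})$ for all recurrent $\mu$, and for all $r,\tilde r\in U$,*
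$$r_{\mu(\tilde r)}-r_{\mu(r)}=\frac1n\sum_i\big(\mu_i(\tilde r)-\mu_i(r)\big)\big(b_i+\tilde O(n^{-2/5})\big). \tag{6}$$
*Given $\eta$, the vector $r_{\mu(r)}$ is Gaussian, with a mean $H(r)$ and a covariance $\Sigma(r)/n$. The eigenvalues of $\Sigma(r)$ lie in a fixed compact subset of $(0,\infty)$. For deterministic matrices $\Sigma_n$, and on an overwhelmingly likely event depending only on $\eta$, we have uniformly over $r\in U$*
$$\begin{aligned}H(r)&=H(r_n)-B_n(r-r_n)+\tilde O(n^{-7/10}),\\ H(r_n)&=r_n+\tilde O(n^{-1/2}),\qquad \Sigma(r)=\Sigma_n+o(1).\end{aligned} \tag{7}$$

*Proof:* With overwhelming likelihood all costs are $\tilde O(1)$, and $n^{-1}\sum_i\max_u|g_i(u)|=O(1)$. The latter bounds all $r_\mu$.

Fix $r\in\Omega$, write $\mu=\mu(r)$, and use bars for quantities of the averaged pair. If $v$ is a deterministic vector with entries $O(1/n)$, each entry of
$$v'(P_\mu-\bar P)=\sum_kv_k(\mu_k-\bar\pi_k)q_k'$$
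is a sum of independent centered terms of size $O(n^{-2})$. It is therefore $\tilde O(n^{-3/2})$. Take $v'=\bar\xi'$ and $v'=q_i'\bar Z$ in Eq. (2). It follows that $\xi_\mu-\bar\xi$ and $q_i'(Z_\mu-\bar Z)$ have entries $\tilde O(n^{-3/2})$.

Replace these weights by their barred values in the sums defining $C$, $\Phi'\Xi c$, and $v_i$. What remains are averages of independent sub-Gaussian terms, in the last case after also replacing $r_\mu$ by $F_n(r)$. Hence
$$n\xi_i,\quad C,\quad r(\pi,c),\quad v_i \tag{8}$$
take values at $(\mu(r),g_{\mu(r)})$ and at $(\bar\pi(r),\bar c(r))$ that differ by $\tilde O(n^{-1/2})$.

A union bound extends this to a grid of mesh $1/n$ in $\Omega$. At each grid point only $\tilde O(1)$ indices satisfy $|\eta_i-\Delta_i(r)|=O(1/n)$. By Eqs. (2) and (3), changing these controls changes the quantities (8) by $\tilde O(1/n)$. So the estimate holds throughout $\Omega$, which proves Eq. (5). The same argument applies with $\zeta$ set to zero.

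Under Assumption 2, the maps $F_n$ are uniform contractions on a fixed ball around $r^*$. By compactness, a fixed iterate of $F$ maps $\Omega$ into the concentric ball of half the radius. By Eq. (5), every run enters the larger ball, stays there, and ends within $\tilde O(n^{-1/2})$ of $r_n$.

For $r,\tilde r\in U$, the quantities (8) are within $\tilde O(n^{-2/5})$ of those defining $b_i$. If $\mu_i(r)\ne\mu_i(\tilde r)$, then $\eta_i$ lies between $\Delta_i(r)$ and $\Delta_i(\tilde r)$, so $\Delta_i(r_{\mu(r)})-\eta_i=O(n^{-2/5})$. Equations (3) and (4) now give Eq. (6).

Finally, $r_{\mu(r)}=H(r)+C^{-1}\Phi'\Xi\zeta$, where $H(r)$ is the value for $\zeta=0$. This gives the assertions about $\Sigma(r)$, and shows that Eqs. (5) and (6) also hold for $H$. Only $O(n^{3/5})$ controls change within $U$. The sum $n^{-1}\sum_i(\mu_i(r)-\mu_i(r_n))b_i$ has mean $-B_n(r-r_n)+O(n^{-4/5})$. By Bernstein's inequality and the grid argument, it deviates from its mean by $\tilde O(n^{-7/10})$, uniformly on $U$. This proves Eq. (7). $\square$

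## III. The Limit Law of the Cycles

We now magnify the greedy partition by a factor $n$. Let $\omega$ be a Poisson process of points $h=(y_h,a_h,b_h)$ with intensity $dy\,\Lambda(da,db)$, $y\in\Re$. Each point represents a state at which the two controls are nearly tied.

A *configuration* $x$ assigns a control to each point, and differs from $x^0_h=\mathbf 1\{y_h>0\}$ at finitely many points. Given an *offset* $w\in\Re^s$, define evaluation and improvement by
$$t(x)=w+\sum_h(x_h-x_h^0)b_h,\qquad x_h(t)=\mathbf 1\{y_h>a_h't\}.$$
One iteration is $\Gamma x=x(t(x))$. In terms of the parameter it is
$$\Psi(t)=w+G(t),\qquad G(t)=\sum_h\big(x_h(t)-x_h^0\big)b_h.$$
The map $x\mapsto t(x)$ is a bijection between the periodic configurations of $\Gamma$ and the periodic points of $\Psi$. Patterns are defined as before. Let $N(t)$ be the number of points at which $x(t)\neq x^0$.

The counterparts of these objects in the finite problem, viewed from $r\in U$, are
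$$\omega_n(r)=\big\{\big(n(\eta_i-\Delta_i(r)),a_i,b_i\big)\big\}_{i\le n},\qquad \Psi_n(t)=n\big(r_{\mu(r+t/n)}-r\big),\qquad w_n(r)=\Psi_n(0).$$
For $\omega_n(r)$, the configuration $x(t)$ is exactly the policy $\mu(r+t/n)$.

**Lemma 2.** *There is a constant $K_1$ such that for each $\varepsilon>0$ and all $t$,*
$$\|G(t)+Bt\|\le\varepsilon\|t\|+Y_\varepsilon,\qquad N(t)\le K_1\|t\|+Y_\varepsilon, \tag{9}$$
*where $Y_\varepsilon$ is a random variable with an exponential tail. The same holds for $\omega_n(r)$ and $r+t/n\in U$, with a tail bound uniform in $r\in U$ and large $n$.*

*Proof:* We have $E[G(t)]=-Bt$. In the finite case the mean is $-Bt+o(1)\|t\|$.

Fix a small $\varepsilon'>0$, and cover each shell $2^k\le\|t\|\le2^{k+1}$ by a bounded number of balls of radius $\varepsilon'2^k$. By Bernstein's inequality, the following hold for each ball except with probability exponentially small in $2^k$:

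- $G$ and $N$ at its center are within $\varepsilon'2^k$ of their means.
- Only $O(\varepsilon'2^k)$ of the hyperplanes $a_h't=y_h$ meet it.

The $b_h$ are bounded, so Eq. (9) holds without $Y_\varepsilon$ for all $\|t\|\ge L$, except with probability exponentially small in $L$. With a similar exception there are $O(L)$ points with $|y_h|=O(L)$, which handles $\|t\|\le L$. $\square$

Take $\varepsilon$ small relative to $1-\|B\|$. By Eq. (9), all orbits of $\Psi$ are bounded, and hence eventually periodic. Applying Eq. (9) around a cycle, at the step that ends farthest from $(I+B)^{-1}w$, shows that every periodic point satisfies
$$\|t-(I+B)^{-1}w\|=O(\varepsilon\|w\|+Y_\varepsilon). \tag{10}$$
In particular, there are finitely many periodic points.

Let $P_W$ be the law of the pattern of $\Gamma$ when $w$ is independent of $\omega$ and uniform on $\{\|w\|\le W\}$. Denote the volume of this ball by $|W|$. We write $J_\mu$ and $J^*$ for the cost vector of $\mu$ and the optimal cost vector, and $O_P$ for order in probability.

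**Proposition 1.** *Let Assumptions 1 and 2 hold. As $W\to\infty$, $P_W$ converges in total variation to a probability law $P_\infty$. As $n\to\infty$, the law of the pattern of the method converges in total variation to $P_\infty$. In particular $|\mathcal O|=O_P(1)$. Moreover, uniformly over recurrent $\mu$,*
$$\|J_\mu-J^*\|_\infty\le\frac{2\alpha\|\Phi r_\mu-J_\mu\|_\infty+O_P(1/n)}{1-\alpha}. \tag{11}$$

*Proof:* We view the problem from a randomly chosen approximate fixed point. Fix $W$. On pairs (costs, $r$), take the product of the law of the costs with $n^s$ times Lebesgue measure, and restrict it to $\{r\in U,\ \|w_n(r)\|\le W\}$. Let $m_n$ be the total mass of this measure, and $Q_n$ its normalization.

*Step 1: The limit of $Q_n$.* We show that $m_n\to|W|/\det(I+B)$. We also show that under $Q_n$ the pair $(w_n(r),\omega_n(r))$ converges in law to $(w,\omega)$, with $w$ uniform and independent of $\omega$.

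Let $\chi$ be a bounded function of $w_n(r)$ and $\omega_n(r)$. Condition on $\eta$, and substitute $r=r_n+z/\sqrt n$. Let $\gamma_n$ be the $N(0,\Sigma_n)$ density, and put $X_n=\sqrt n\,(H(r_n)-r_n)$. Lemma 1 gives
$$m_nE_{Q_n}[\chi]=E\int_{\|z\|\le n^{1/10}}\int_{\|w\|\le W}\chi\big(w,\omega_n(r)\big)\,\gamma_n\big((I+B_n)z-X_n\big)\,dw\,dz+o(1). \tag{12}$$
Indeed, by Eq. (7), using $\gamma_n$ in place of the exact rescaled conditional density causes an error at most $o(1)$ times a fixed Gaussian function of the displayed argument. The exceptional event contributes $o(1)$, because the exact density is bounded and the domain has polynomial volume. Since $X_n=\tilde O(1)$, taking $\chi=1$ gives the limit of $m_n$.

By Eq. (3), replacing one $\eta_i$ by $\hat\eta_i$ changes $H(r_n)$ by at most
$$O(1/n)\Big(1+|\eta_i|+|\hat\eta_i|+n^{-1}\textstyle\sum_k|\eta_k|\Big). \tag{13}$$
The Efron–Stein inequality then bounds the variance of $X_n$. Hence, up to an arbitrarily small error, the integral in Eq. (12) may be confined to a bounded range of $z-(I+B_n)^{-1}E[X_n]$.

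Fix a value in this range, so that $r$ is deterministic. The points of $\omega_n(r)$ are independent, and each falls in a bounded range of $y$ with probability $O(1/n)$. Assumption 2(b) therefore gives $\omega_n(r)\to\omega$ in law.

Suppose now that $\chi$ is continuous and depends only on the points with $|y|\le L$. Redraw each corresponding $\eta_i$ from its law conditioned on $|y|>L$. The resulting vector is independent of those points. Only $O_P(1)$ coordinates have changed, so by Eq. (13) $X_n$ changes by $O_P(n^{-1/2})$. The functions $\gamma_n$ are uniformly bounded and Lipschitz, so the expectation of the integrand in Eq. (12) factors up to $o(1)$. Bounded convergence proves the claim.

We record three further consequences. Under $Q_n$ we have $r=r_n+o_P(n^{-2/5})$. The variable $Y_\varepsilon$ of $\omega_n(r)$ is tight under $Q_n$, by Eq. (12) and Lemma 2, with an asymptotic tail bound that does not depend on $W$. Finally, overwhelmingly likely events have $Q_n$-probability tending to 1.

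*Step 2: The pattern under $Q_n$.* By Eq. (6), $\Psi_n(t)=w_n+G(t)+o(1)N(t)$, where $G$ and $N$ are computed from $\omega_n(r)$. Thus
$$\|\Psi_n(t)-w_n+Bt\|\le2\varepsilon\|t\|+2Y_\varepsilon,\qquad r+t/n\in U. \tag{14}$$
All recurrent parameter vectors lie in $U$, so Eq. (10) also applies to $\Psi_n$. With probability as close to 1 as desired, the periodic points of both $\Psi_n$ and $\Psi$ lie in a fixed ball.

Couple the models so that $(w_n,\omega_n)\to(w,\omega)$ almost surely. Only finitely many configurations arise from $t$ in a bounded set. Almost surely none of them has a tie $y_h=a_h't(x)$, because $w$ has a density and $y_h\ne0$. By Eq. (6), for large $n$ the method and $\Gamma$ assign the same successor to each greedy configuration in this finite collection. The two therefore have the same cycles, and the law of the pattern under $Q_n$ tends to $P_W$.

*Step 3: Removing the change of measure.* Under $Q_n$, the costs have density $V_n/m_n$ with respect to their original law, where $V_n$ is the volume of
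$$\{t:\ r+t/n\in U,\ \|\Psi_n(t)-t\|\le W\}.$$
By Eq. (14), every $t$ in this set satisfies $\|(I+B)t-w_n\|\le W+O(\varepsilon W+Y_\varepsilon)$. Hence
$$V_n/m_n\le\big(1+O(\varepsilon+Y_\varepsilon/W)\big)^s+o(1).$$
Given $\varepsilon'>0$, choose $\varepsilon$ small, then $W$ large, then $n$ large. The density is then at most $1+\varepsilon'$ with $Q_n$-probability at least $1-\varepsilon'$. This implies $P(A)\ge Q_n(A)-2\varepsilon'$ for every event $A$ concerning the costs, and likewise for its complement.

The two laws of the costs are thus within $2\varepsilon'$ in total variation. Together with Step 2, this shows that the laws $P_W$ are Cauchy, and that the pattern converges to their limit.

The same comparison shows that the recurrent parameter vectors lie within $O_P(1/n)$ of each other. A recurrent $\mu$ is greedy for the parameter vector of its predecessor. With $T$ and $T_\mu$ the Bellman operators, it follows that $T_\mu\Phi r_\mu\le T\Phi r_\mu+\varepsilon_ne$, where $\varepsilon_n=O_P(1/n)$. Let $\delta=\|\Phi r_\mu-J_\mu\|_\infty$. As in the termination argument of [Ber10], we obtain $TJ_\mu\ge J_\mu-(2\alpha\delta+\varepsilon_n)e$. Repeated application of $T$ gives Eq. (11). $\square$

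## IV. The Probability of Oscillation

To compute with $P_\infty$, we move the origin to a periodic point. Moving it to $t$ replaces each $y_h$ by $y_h-a_h't$, and $w$ by $\Psi(t)-t$. This changes neither the dynamics of the configurations nor the law of $\omega$.

The next two lemmas concern the Poisson model alone. They hold in any dimension, for any finite, compactly supported $\Lambda$ with $\rho(B)<1$.

**Lemma 3.** *Assign measurable weights $\theta(\omega,w,t)\ge0$ to the periodic points of $\Psi$, with $\sum_t\theta\le1$, in a way that is invariant under moving the origin. Then*
$$\lim_{W\to\infty}\frac1{|W|}\int_{\|w\|\le W}E\sum_t\theta(\omega,w,t)\,dw=\frac1{\det(I+B)}\,E\sum_{w:\ 0\text{ is periodic}}\theta(\omega,w,0). \tag{15}$$

*Proof:* Each periodic point is $t(x)$ for exactly one periodic configuration $x$. For fixed $x$, the map $w\mapsto t(x)$ is a translation. Summing over the countably many $x$, we obtain for a bounded set $D$
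$$\int\sum_{t\in D}\theta(\omega,w,t)\,dw=\int_D\ \sum_{w:\ t\text{ is periodic}}\theta(\omega,w,t)\,dt.$$
By invariance, the expectation of the inner sum on the right does not depend on $t$.

Take $D=\{t:\|(I+B)t\|\le W\}$, whose volume is $|W|/\det(I+B)$. By Eq. (10), the conditions $t\in D$ and $\|w\|\le W$ agree unless $\big|\|w\|-W\big|=O(\varepsilon W+Y_\varepsilon)$. The expected volume of these exceptional $w$ is $O(\varepsilon)|W|+o(|W|)$. Let $W\to\infty$ and then $\varepsilon\to0$. $\square$

In particular, if $\sum_t\theta$ is the indicator of a set of patterns, the left side of Eq. (15) is the $P_\infty$-probability of that set.

The exact formulas require the following *sign condition*:
$$a'\tilde b\ge0\qquad\text{for all }(a,b),(\tilde a,\tilde b)\text{ in the support of }\Lambda. \tag{16}$$
It says that adopting control 1 at one state does not make control 1 look better at any state. The controls may be labeled separately at each state to arrange this. The cycling case of the two-state example in [Ber10] has feedback of this sign.

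For a finite set $V\subset\omega$, put $\tau(V)=\sum_{h\in V}b_h$. Call $V$ *closed* if
$$V=\{h:0<y_h\le a_h'\tau(V)\}.$$
Let $\bar a=\int a\,d\Lambda$ and $\kappa_0=1$, and for $k\ge1$ define
$$\kappa_k=\frac1{k!}\int e^{-\bar a'\tau}\prod_{h=1}^k(a_h'\tau)\;d\Lambda^{\otimes k},\qquad \tau=b_1+\cdots+b_k. \tag{17}$$

We use the multivariate Mecke formula ([LaP17], Chapter 4). It states that an expected sum over $k$-element subsets of $\omega$ equals $1/k!$ times the integral, against the intensity, over $k$ points added to $\omega$. Under condition (16), it shows that $\kappa_k$ is the expected number of closed sets of size $k$. Indeed, the product in Eq. (17) accounts for the positions of the $k$ points, and the exponential for the absence of other points in the strip $0<y\le a'\tau$. The points outside this strip remain an independent Poisson process.

**Lemma 4.** *Under condition (16), the probability that there is no nonempty closed set is $\det(I-B)$, and $\sum_k\kappa_k=1/\det(I-B)$.*

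*Proof:* Replace each $b_h$ by $-b_h$ in the dynamics. This replaces $B$ by $-B$, and makes $\Gamma$ preserve the pointwise order of configurations.

Let $x^-$ be the pointwise minimum of the periodic configurations. Since $\Gamma$ permutes these configurations, $\Gamma x^-\le x^-$. The iterates of $x^-$ therefore decrease to a fixed configuration, which must be $x^-$ itself.

Give weight 1 to $t(x^-)$ in Lemma 3. This point is the origin exactly when $w=0$ and there is no fixed configuration strictly below $x^0$. For $w=0$, the fixed configurations below $x^0$ are the $x^0-\mathbf 1_V$ with $V$ closed. If $q$ is the probability that no nonempty closed set exists, Eq. (15) thus reads $1=q/\det(I-B)$.

Taking $w=0$ also shows that there is a largest closed set. A closed $V$ is the largest exactly when the points above its strip, shifted by $-a'\tau(V)$, contain no nonempty closed set. The Mecke formula gives $1=q\sum_k\kappa_k$. $\square$

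We now obtain the main result.

**Proposition 2.** *Let Assumptions 1 and 2 and condition (16) hold. Then*
$$\lim_{n\to\infty}P(\text{some run oscillates})=1-\det(I-B), \tag{18}$$
$$\lim_{n\to\infty}P(|\mathcal O|=k)=\det(I-B)\,\kappa_k,\qquad k=0,1,\ldots. \tag{19}$$
*With probability tending to 1, either all runs terminate at the same policy, or there is a cycle of length 2 whose policies differ precisely on $\mathcal O$.*

*Proof:* By Proposition 1 it suffices to work in the Poisson model, where condition (16) makes $\Gamma$ order-reversing. Let $x^+$ and $x^-$ be the pointwise maximum and minimum of the periodic configurations. Then $\Gamma x^-\ge x^+$ and $\Gamma x^+\le x^-$, so $\Gamma^2x^+\ge x^+$.

The even iterates of $x^+$ increase to a periodic configuration, which cannot exceed $x^+$. Hence $\Gamma^2x^+=x^+$. Since $\Gamma x^+$ is periodic and at most $x^-$, it equals $x^-$. So $\Gamma$ exchanges $x^+$ and $x^-$, which differ precisely on $\mathcal O$. This proves the last assertion.

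Apply Lemma 3 with weight $\mathbf 1\{|\mathcal O|=k\}$ on the point $t(x^-)$. If this point is the origin, then
$$x^+=x^0,\qquad x^-=x^0-\mathbf 1_V,\qquad w=\tau(V)$$
for a closed set $V$ of size $k$.

Conversely, each closed $V$ determines an offset $w=\tau(V)$ for which $\Gamma$ exchanges $x^0$ and $x^0-\mathbf 1_V$. This pair is $(x^+,x^-)$ exactly when no other exchanged pair encloses it. An enclosing pair has the form $(x^0+\mathbf 1_{V_-},\ x^0-\mathbf 1_V-\mathbf 1_{V_+})$, with finite sets $V_\pm$, not both empty, satisfying
$$V_+=\{h:0<y_h-a_h'\tau(V)\le a_h'\tau(V_-)\},\qquad V_-=\{h:-a_h'\tau(V_+)<y_h\le0\}.$$
These equations involve only the points below the strip of $V$, and the points above it shifted by $-a'\tau(V)$. The law of these points does not depend on $V$. The probability $q'$ that no such sets exist is therefore the same for every $V$.

The Mecke formula and Eq. (15) give
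$$P_\infty(|\mathcal O|=k)=\frac{q'}{\det(I+B)}\,\kappa_k.$$
These probabilities sum to 1, so by Lemma 4 the constant factor is $\det(I-B)$. This proves Eq. (19), and the case $k=0$ gives Eq. (18). $\square$

Without the sign condition we can still bound the probability. Let $\bar B=\int|ba'|\,d\Lambda$, with absolute values taken entrywise.

**Proposition 3.** *Let Assumptions 1 and 2 hold. The probability that some run oscillates has a limit $p$, and:*

(a) *$p>0$ whenever $\Lambda\{a'b>0\}>0$.*

(b) *The limiting probability that every run oscillates is at least $1-1/\det(I+B)$.*

(c) *If $\rho(\bar B)<1$, then $p\le1-\det(I-\bar B)$.*

*Proof:* The limits exist by Proposition 1.

(a) With positive probability, $\omega$ has a point $h$ with $0<y_h<a_h'b_h$, and no other point with $|y|\le\sup|a'\tilde b|$. For $w=b_h$, the map $\Psi$ then exchanges $0$ and $b_h$. Apply Lemma 3, spreading a unit weight equally over the periodic points whenever there is a cycle of length 2.

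(b) Spread a unit weight equally over the fixed points, if there are any. The origin is fixed only when $w=0$. By Eq. (15), a fixed point exists with probability at most $1/\det(I+B)$.

(c) Give weight 1 to the periodic point when it is unique. By Eq. (15), $P_\infty(\mathcal O=\emptyset)=q''/\det(I+B)$, where $q''$ is the probability that $x^0$ is the only periodic configuration for $w=0$.

Let $\sigma_h$ be the sign of $y_h$, and let superscripts $\pm$ denote entrywise positive and negative parts. Define vectors in $\Re^{2s}$ by
$$\hat a_h=\big((\sigma_ha_h)^+,(\sigma_ha_h)^-\big),\qquad \hat b_h=\big((-\sigma_hb_h)^+,(-\sigma_hb_h)^-\big).$$
The points $(|y_h|,\hat a_h,\hat b_h)$ form a Poisson process on $y>0$ that satisfies condition (16). Its matrix is
$$\hat B=\begin{pmatrix}B_-&B_+\\B_+&B_-\end{pmatrix},\qquad B_\pm=\int(ba')^\pm\,d\Lambda,$$
which is similar to $\mathrm{diag}(\bar B,-B)$. In particular $\rho(\hat B)<1$.

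Let $V$ be the set of points at which some periodic configuration differs from $x^0$. Each $h\in V$ is switched in response to switches within $V$, so $|y_h|\le\hat a_h'\sum_{k\in V}\hat b_k$. Repeatedly enlarge $V$ by all points satisfying this inequality. By Lemma 2 the process stops, at a closed set of the new model.

Hence $V$ is empty if that model has no nonempty closed set. Lemma 4 gives $q''\ge\det(I-\bar B)\det(I+B)$, which proves (c). $\square$

With one feature we can also determine the fate of an individual run. A constant feature may be included in addition. Its coefficient does not affect greedy policies, so we omit it and regard $r$ and $F$ as scalars.

**Proposition 4.** *Let Assumption 1 hold with one feature, possibly together with a constant feature. Suppose that $F_n\to F$, where $F$ is strictly decreasing, with fixed point $r^*$ and $F'(r^*)=-\beta<0$. Start the method with $\mu(r^0)$, where $r^0\ne r^*$ is fixed.*

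(a) *If $\beta<1$, and Assumption 2 and condition (16) hold, the probability that this run oscillates tends to $\beta$. The number of states that switch forever has the limit law (19). If the scalar $b$ is constant on the support of $\Lambda$, this law is*
$$(1-\beta)\,e^{-\beta k}\frac{(\beta k)^k}{k!},\qquad k=0,1,\ldots. \tag{20}$$

(b) *If $\beta>1$, then with probability tending to 1 the run oscillates, and a fraction of the states bounded away from zero switches at every iteration.*

*Proof:* (a) We show that with probability tending to 1 the run ends at the pair $x^\pm$. By Step 3 of the proof of Proposition 1, we may work under $Q_n$ with $W$ large and fixed. For small $\varepsilon$,
$$|\Psi_n(t)+\beta t|\le\varepsilon|t|+O_P(1)$$
whenever $r+t/n$ lies in a sufficiently small fixed neighborhood of $r^*$. This follows from Eq. (14) inside $U$, and from Eq. (5) and the differentiability of $F_n$ outside $U$.

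Since $F$ is strictly decreasing, no iterate of $r^0$ equals $r^*$. By Eq. (5), after a fixed number of steps the run is in this neighborhood, at a distance from $r^*$ that is bounded below.

Take $L$ large. With probability close to 1, each later step multiplies $|t|$ by a factor in $[\beta-2\varepsilon,\beta+2\varepsilon]\subset(0,1)$, as long as $|t|>L$. The first iterate with $|t|\le L$ thus has $|t|\ge(\beta-2\varepsilon)L$, and lies outside the interval spanned by the periodic points.

By condition (16) and $\beta>0$, the scalars $a$ in the support have a common sign. The greedy configuration of this iterate is therefore either at least $x^+$ or at most $x^-$. From then on the run stays in a bounded range of $t$, where it follows $\Gamma$ by Step 2. Since $\Gamma$ reverses order and exchanges $x^\pm$, the run ends at that pair.

Proposition 2 now applies, with $\det(I-B)=1-\beta$. For constant $b$, Eq. (17) reduces to $\kappa_k=e^{-\beta k}(\beta k)^k/k!$.

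(b) Choose $0<\varepsilon<|r^0-r^*|$ so small that $F(r^*+\varepsilon)<r^*-\varepsilon$ and $F(r^*-\varepsilon)>r^*+\varepsilon$. By monotonicity and Eq. (5), the run alternates between the two sides of $(r^*-\varepsilon,r^*+\varepsilon)$.

By Eqs. (3) and (4), each step has length at most $O(1/n)\sum_i(1+|\eta_i|)$, where the sum is over the states that switch. With overwhelming likelihood $\sum_{i=1}^n\eta_i^2=O(n)$. The Cauchy–Schwarz inequality then bounds the fraction of switching states from below. $\square$

**Example 1:** We use linear features for a quadratic cost. The states are pairs $(z,l)\in\{-1,0,1\}^m\times\{1,\ldots,m\}$, each repeated equally often. The features are $(1,z)$, and the nominal cost is $c|z|^2$ with $c>0$. From $(z,l)$, control $u$ leads to any given state with coordinates $\tilde z$ with probability
$$\big(1+(u-\tfrac12)\tilde z_l\big)/n.$$

Omit the constant coefficient, and put $\nu_l=\mathrm{erf}(\alpha r_l/3\sigma)$. Under $\bar\pi(r)$, the steady-state distribution has density $1-\nu'z/2m$ relative to the uniform one. Terms that depend only on $l$ are uncorrelated with $z$, so $F(r)$ is the coefficient in the regression of $c|z|^2$ on $z$:
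$$F(r)=-\frac{c}{6m}\cdot\frac{\nu}{1-|\nu|^2/6m^2}.$$
At $r^*=0$ we have $P=ee'/n$ and $Z=I$. With $e_l$ the $l$th coordinate vector, we find
$$a_i=\tfrac{2\alpha}3e_l,\qquad b_i=\tfrac c3e_l,\qquad B=\beta I,\qquad \beta=\frac{\alpha c}{9\sqrt\pi\,m\sigma}.$$
Thus condition (16) holds.

For $0\le y<1$ we have
$$\frac{y}{1-y^2/6}\le y+\frac{y^3}5\le\frac2{\sqrt\pi}\,\mathrm{erf}^{-1}(y),$$
where the last inequality holds because the derivative of its right side is at least $1+\pi y^2/4$. It follows that $\|F(r)\|_\infty\le\beta\|r\|_\infty$, so Assumption 2 holds whenever $\beta<1$.

The limiting probability of a cycle is then $1-(1-\beta)^m$. With $\beta=0.1$ and 22 features ($m=21$), the averaged iteration reduces the distance to its fixed point at least tenfold at each step. Yet a cycle exists with limiting probability about $0.89$. For $m=1$ and $\beta\neq1$, a run from any fixed $r^0\ne0$ oscillates with limiting probability $\min\{\beta,1\}$.

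## V. Conclusions

For the perturbed problems considered here, policy oscillation has a limiting probability whenever the averaged iteration is stable. Under negative feedback, that probability depends only on the Jacobian of the averaged iteration. It is positive for arbitrarily weak negative feedback, and it approaches 1 as more features contribute.

The results also separate two kinds of oscillation. In the stable case the cycles involve few states, and the error bound associated with termination essentially survives. In the unstable one-feature case of Proposition 4(b), a positive fraction of the states keeps switching. Failure to terminate is therefore not by itself evidence of a damaging oscillation.

We have not treated more than two controls, a growing number of features, or sparse transitions such as those of tetris. With several features, Eq. (18) concerns the existence of a cycle, and we have not determined the probability that a prescribed run reaches one.
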